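# Exact Order of Rustichini's Regret in Finite Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax Rustichini regret of every finite partial monitoring game in which this regret is at least of order $\sqrt n$, and of every finite game with noisy signals. It is a finite product of rational powers of $n,\ \log n,\ \log\log n,\dots$, and the exponents can be computed from the game. The earlier characterization left subpolynomial factors undetermined. Iterated logarithms of every depth are needed: there are finite games with regret of order $n^{4/7}(\log n)^{1/7}$, of order $n^{8/15}(\log\log n)^{1/15}$, and of order $\log\log\log n$. For the remaining games our bounds differ by at most a factor $\log n$.

## 1 Introduction

It was shown in [Lattimore 2022] that a finite partial monitoring game can have minimax regret with exponent $4/7$. In partial monitoring a learner acts for $n$ rounds and sees only a signal, which depends on her action and on a hidden outcome. The regret in question is that of [Rustichini 1999]: her loss is compared with the best she could guarantee if she knew the average law of the signals. This regret is sublinear in every finite game. Rates were first given in [Lugosi, Mannor, Stoltz 2008], and the optimal worst-case bound $O(n^{2/3})$ in [Kwon, Perchet 2017].

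For the usual regret, the order of growth is known in every finite game, and it is one of $0,\sqrt n,n^{2/3},n$ [Bartók et al. 2014; Lattimore, Szepesvári 2019]. For Rustichini's regret $R_n$, the best general result we know is that of [Lattimore 2022], which expresses $\limsup \log R_n/\log n$ through an information ratio. As pointed out there, this leaves subpolynomial factors undetermined. The upper bound carries a power of $\log n$ which the lower bound does not, and the lower bound is proved along a subsequence of horizons. We ask for the true order of $R_n$.

To answer, we consider finitely many outcome distributions which the learner cannot cheaply tell apart, and we give them unequal weights. An alternative that still causes regret when its weight is $e^{-u}$ must be rejected at confidence level $e^{-u}$, and this takes about $u$ units of information. If the weights and the amounts of information are treated as independent variables, the existence of such distributions is a polynomial condition. The Tarski-Seidenberg Theorem then reduces the problem to maximizing a piecewise linear function of $u$, $\log(1+u)$ and $\log n$. Up to a bounded error, the maximum is reached with each coordinate of $u$ at one of finitely many scales $\log n,\log\log n,\dots,1$. A learner who uses one bounded potential for each scale therefore matches the lower bound.

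Two consequences are worth noting. First, the logarithms belong to the problem: for every $r$ there is a game with deterministic signals whose regret is a power of $n$ times a positive power of the $r$-fold iterated logarithm. Second, in the games we cover, an arbitrary sequence of outcomes is at most a constant factor worse for the learner than an i.i.d. one.

Our proofs build on several known techniques. Bayesian regret was bounded through information in [Russo, Van Roy 2016], and with general potentials and minimax duality in [Lattimore, Szepesvári 2019]. The reduction to finitely many alternatives, and the stopping time in the lower bound, follow [Lattimore 2022]; see also [Foster et al. 2021]. The change of measure at exponentially small likelihoods goes back to [Lai, Robbins 1985]. Semi-algebraic arguments were applied to the asymptotics of repeated games in [Bewley, Kohlberg 1976]. In [Gandolfi 2020] they are used to decide, for each sample size, whether some distribution defeats a PAC learner.

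## 2 Polynomial conditions for regret and exact rates

A finite game has $k$ actions, $d$ outcomes, losses $L(a,z)\in[0,1]$, and signal laws $S(a,z)$ on a finite alphabet. Let $\mathcal K$ be the simplex of distributions on outcomes, and let $\pi$ range over distributions on actions. We extend $L$ bilinearly, and write $p_{a\sigma}(x)=\sum_z x_zS(a,z)(\sigma)$ and $p(x)=(p_{a\sigma}(x))_{a,\sigma}$. The game is **noisy** if, for each $a$, the support of $S(a,z)$ does not depend on $z$. Put
$$V(\pi,x)=\max\{L(\pi,x'):x'\in\mathcal K,\ p(x')=p(x)\},\qquad V_*(x)=\min_\pi V(\pi,x),$$
and $\Delta(\pi,x)=V(\pi,x)-V_*(x)\in[0,1]$.

The adversary fixes $y_1,\dots,y_n\in\mathcal K$. In round $t$ the learner chooses $\pi_t$ from her past observations, possibly at random. She draws $a_t$ from $\pi_t$ and sees the signal $\sigma$ with probability $p_{a_t\sigma}(y_t)$. The **minimax Rustichini regret**, in the form analysed in [Lattimore 2022, Sections 2 and 3], is
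$$R_n=\inf_{\text{learner}}\ \sup_{y_1,\dots,y_n}\ \Big(\mathbb E\sum_{t=1}^nV(\pi_t,y_t)-nV_*\Big(\frac1n\sum_{t=1}^ny_t\Big)\Big).$$
We write $R_n^{\rm iid}$ for the same quantity restricted to constant sequences, so that $0\le R_n^{\rm iid}\le R_n$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the game, and $n$ is always large. We write $\log^{(0)}n=n$ and $\log^{(i+1)}n=\log\log^{(i)}n$. Functions of one variable act on vectors coordinatewise.

We use three standard facts.

* **(P1)** $V(\pi,\cdot)$ is concave, since the constraint $p(x')=p(x)$ is linear in $(x,x')$.
* **(P2)** $V_*=\min_{1\le j\le m}\ell_j$ for linear functions $\ell_j$, where $m=2^{k+d+1}$ and repetitions are allowed. Indeed, by the minimax theorem, $V_*(x)$ is the largest $t$ such that $(p(x),t)$ lies in the image of the polytope $\{(x',t):x'\in\mathcal K,\ -1\le t\le L(a,x')\ \forall a\}$ under $(x',t)\mapsto(p(x'),t)$. This polytope, and hence its image, has at most $m$ faces.
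* **(P3)** $V(\pi,\cdot)$, $V_*$ and $\Delta(\pi,\cdot)$ are Lipschitz, uniformly in $\pi$. Indeed, a nonempty polyhedron with a fixed constraint matrix depends on its right-hand side in a Lipschitz way, in Hausdorff distance [Hoffman 1952].

Information is measured by
$$h_a(x,x')=\sum_\sigma\frac{(p_{a\sigma}(x)-p_{a\sigma}(x'))^2}{p_{a\sigma}(x)+p_{a\sigma}(x')},\qquad h_\pi=\sum_a\pi_ah_a,$$
with $0/0=0$. We have $h_a\le2$. Also, $h_a$ lies between $H_a^2=\sum_\sigma\big(\sqrt{p_{a\sigma}(x)}-\sqrt{p_{a\sigma}(x')}\big)^2$ and $2H_a^2$, so
$$h_\pi(x,x')\le4h_\pi(x,x'')+4h_\pi(x',x'').\tag{1}$$

An **obstruction of size $K$** at horizon $n$ consists of points $x_0,\dots,x_m\in\mathcal K$ and numbers $u_0=0$ and $u_1,\dots,u_m\in[0,\log n]$ such that
$$\sum_{j=0}^me^{-u_j}\Delta(\pi,x_j)\ \ge\ K\Big(\frac1n+\sum_{j=1}^m\frac{h_\pi(x_0,x_j)}{1+u_j}\Big)\qquad\text{for every }\pi.\tag{2}$$
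Let $K_n$ be the supremum of the sizes of obstructions.

**Theorem 2.1.** *For every finite game there are rational numbers $\alpha,\beta_1,\dots,\beta_m$ such that*
$$\Lambda(n)=n^\alpha\prod_{i=1}^m\big(\log^{(i)}n\big)^{\beta_i}$$
*has the following properties.*

1. $n^\alpha\lesssim1+R_n^{\rm iid}\le1+R_n\lesssim1+K_n\asymp\Lambda(n)\lesssim n^\alpha\log n$.
2. *If $\alpha\ge1/2$, or if the game is noisy, then $1+R_n\asymp1+R_n^{\rm iid}\asymp\Lambda(n)$.*
3. *The exponents are computable when the entries of $L$ and $S$ are real algebraic numbers.*

By part 1, $\alpha\ge1/2$ is equivalent to $R_n\gtrsim\sqrt n$.

The proof uses three lemmas and the results of the next section. For $q,w\in(0,\infty)^m$ and $\nu>0$, define
$$F(q,w,\nu)=\sup_{x_0,\dots,x_m\in\mathcal K}\ \min_\pi\ \frac{\Delta(\pi,x_0)+\sum_{j=1}^mq_j\Delta(\pi,x_j)}{1/\nu+\sum_{j=1}^mw_jh_\pi(x_0,x_j)}.\tag{3}$$
Thus $K_n=\sup_{u\in[0,\log n]^m}F(e^{-u},1/(1+u),n)$.

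**Lemma 2.2.** *Let $\mathcal L\subset[1,\infty)$ be finite and nonempty. Put*
$$w(u)=\max_{\lambda\in\mathcal L}\frac{\lambda}{(\lambda+u)^2},\qquad K=\sup_{u\in[0,\log n]^m}F(e^{-u},w(u),n).$$
*Then $R_n\lesssim1+|\mathcal L|K$.*

*Proof.* We first pass to a Bayesian problem. Round each $y_t$ to a fixed finite $n^{-2}$-net of $\mathcal K$ in the $\ell_1$ norm. The plays against the original and rounded sequences can be coupled to agree with probability at least $1-1/n$. By (P3), the regret of any learner changes by $O(1)$. The adversary now has finitely many pure strategies. By the minimax theorem, it suffices to bound the regret against each known, finitely supported prior on sequences.

Next we define the potentials. For $\lambda\ge1$ and $q\in(0,1]$, let
$$Y(q)=\lambda+3+\log(1/q),\qquad\varphi_\lambda(q)=-\lambda/Y(q),\qquad\varphi_\lambda(0)=0.$$
Then $\varphi_\lambda$ is continuous, takes values in $[-1,0]$, and satisfies
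$$\varphi_\lambda''(q)=\frac{\lambda(1-2/Y)}{q^2Y^2}\ge\frac{\lambda}{2q^2Y^2}.$$
Fix $q>0$. For $0\le r\le1/q$, let $B(r)=\varphi_\lambda(rq)-\varphi_\lambda(q)-\varphi_\lambda'(q)(rq-q)$. This function is convex, with $B(1)=B'(1)=0$. For $1/2\le r\le2$ in its domain, $B''(r)\gtrsim\lambda/(\lambda+\log(1/q))^2$. Convexity gives $B(r)\ge B(1/2)$ for $r<1/2$, and $B(r)\ge(r-1)B(2)$ for $r>2$. In all cases,
$$B(r)\gtrsim\frac{\lambda}{(\lambda+\log(1/q))^2}\cdot\frac{(r-1)^2}{r+1}.\tag{4}$$

Let $J$ be the least index minimizing $\ell_j(\frac1n\sum_ty_t)$. The Bayesian regret equals $\mathbb E\sum_t(V(\pi_t,y_t)-\ell_J(y_t))$. Condition on the observations before round $t$. Let $P_j$ be the conditional probability of $J=j$. For $P_j>0$, let $\xi_j$ be the conditional mean of $y_t$ given also $J=j$, and put $\bar\xi=\sum_jP_j\xi_j$. By (P1) and (P2), playing $\pi$ has conditional regret at most
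$$\sum_jP_j\big(V(\pi,\xi_j)-\ell_j(\xi_j)\big)\le\sum_jP_j\Delta(\pi,\xi_j).\tag{5}$$

The pair $(a,\sigma)$ is observed with probability $\pi_ap_{a\sigma}(\bar\xi)$. It multiplies $P_j$ by $r=p_{a\sigma}(\xi_j)/p_{a\sigma}(\bar\xi)$, a ratio with mean $1$. Let $I_t$ be the conditional expected increase of
$$\Phi=\sum_{\lambda\in\mathcal L}\sum_j\varphi_\lambda(P_j)\in[-m|\mathcal L|,0].$$
By (4),
$$I_t\gtrsim\sum_{j:P_j>0}w(\log(1/P_j))\,h_\pi(\xi_j,\bar\xi).$$
Let $j^*$ maximize $P_j$, and put $x_0=\xi_{j^*}$. Since $w$ is decreasing, $j^*$ has the largest coefficient in this sum. Hence (1) gives
$$I_t\gtrsim\sum_{j:P_j>0}w(\log(1/P_j))\,h_\pi(x_0,\xi_j).\tag{6}$$

If $P_j\ge1/n$, set $x_j=\xi_j$ and $u_j=\log(1/P_j)$. Otherwise set $x_j=x_0$ and $u_j=0$. The learner plays a $\pi$ attaining the minimum in (3) for these points, with arguments $(e^{-u},w(u),n)$. By (5) and (6), her conditional regret is at most
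$$\frac mn+K\Big(\frac1n+\sum_jw(u_j)h_\pi(x_0,x_j)\Big)\lesssim\frac{1+K}n+KI_t.$$
Since $\mathbb E\sum_tI_t\le m|\mathcal L|$, summing over $t$ proves the lemma. ∎

**Lemma 2.3.** *Let $b\ge4$. Suppose there is an obstruction of size $K$ at horizon $n$ in which, for each $j$, either $u_j=0$ or $p(x_j)\ge p(x_0)/b$ coordinatewise. Then $R_n^{\rm iid}\gtrsim K/b$.*

*Proof.* Fix a learner. Let $\mathbb P_j$ be the law of the play against the constant sequence $x_j$. Put
$$\eta=\frac1{2m(64+8b)},\qquad\iota_t=\frac1n+\sum_{j=1}^m\frac{h_{\pi_t}(x_0,x_j)}{1+u_j}.$$
Let $\tau\le n$ be the first $t$ with $\iota_1+\dots+\iota_t\ge\eta$. The event $\{s<\tau\}$ is determined by $\pi_1,\dots,\pi_s$, and
$$\sum_{s<\tau}h_{\pi_s}(x_0,x_j)\le\eta(1+u_j).\tag{7}$$

Fix $j\ge1$ and work under $\mathbb P_0$. Define
$$\rho_s=\sqrt{p_{a_s\sigma_s}(x_j)/p_{a_s\sigma_s}(x_0)},\qquad W_s=1-\rho_s,\qquad Z_{j,t}=\prod_{s<t}\rho_s^2.$$
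Given the past and $\pi_s$, the mean of $W_s$ is $\frac12\sum_a\pi_{s,a}H_a^2\le\frac12h_{\pi_s}(x_0,x_j)$. The mean of $W_s^2$ is at most $h_{\pi_s}(x_0,x_j)$. Let $M_t$ be the martingale obtained by summing the conditionally centered variables $W_s1_{\{s<\tau\}}$. By (7), Doob's inequality and Markov's inequality, the two bounds
$$\max_t|M_t|\le\frac{1+u_j}8,\qquad\sum_{s<\tau}W_s^2\le\frac{1+u_j}{8b}\tag{8}$$
hold with probability at least $1-(64+8b)\eta$.

When (8) holds, $\rho_s\ge b^{-1/2}$ for all $s<\tau$. If $u_j=0$ this follows from $W_s^2\le1/32$, and otherwise from the hypothesis. Therefore
$$-\log\rho_s\le\frac1{\rho_s}-1=W_s+\frac{W_s^2}{\rho_s}\le W_s+\sqrt b\,W_s^2.$$
For $t\le\tau$, (7) and (8) now give
$$-\log Z_{j,t}\le(1+u_j)\Big(\frac14+\eta+\frac18\Big)\le1+u_j.$$

So, with $\mathbb P_0$-probability at least $1/2$, we have $Z_{j,t}\ge e^{-1-u_j}$ for all $j$ and all $t\le\tau$. Put $Z_{0,t}=1$. Since $\Delta\ge0$, a change of measure and (2) give
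$$\sum_{j=0}^m\mathbb E_j\sum_{t=1}^n\Delta(\pi_t,x_j)\ \ge\ \mathbb E_0\sum_{t\le\tau}\sum_{j=0}^mZ_{j,t}\Delta(\pi_t,x_j)\ \ge\ \frac{\eta K}{2e}.$$
The left side is the sum of the regrets against $m+1$ constant sequences. ∎

When the game is not noisy, a signal may be almost impossible under $x_j$, and then a single observation rejects $x_j$. The next lemma removes this possibility by a small displacement. Its proof uses a sign-preserving decomposition, as in [Rockafellar 1969].

**Lemma 2.4.** *For all $x,y\in\mathcal K$ there is $y'\in\mathcal K$ such that*
$$p(y')\ge p(x)/2,\qquad h_a(x,y')\le h_a(x,y)\ \text{ for all }a,\qquad\|y'-y\|_1\lesssim\max_ah_a(x,y).$$

*Proof.* Call $(a,\sigma)$ bad if $p_{a\sigma}(y)<p_{a\sigma}(x)/2$. A bad pair satisfies $0<p_{a\sigma}(x-y)\le3h_a(x,y)$.

Consider the linear forms $v\mapsto v_z$ and $v\mapsto p_{a\sigma}(v)$ on $\{v\in\mathbb R^d:\sum_zv_z=0\}$. The vectors at which each of these forms either vanishes or has the same sign as at $x-y$ form a polyhedral cone. Only finitely many such cones exist, and we fix a finite generating set for each.

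Write $x-y=\sum_it_ig_i$, where $t_i\ge0$ and the $g_i$ are the generators of its cone. Let $v$ be the sum of those terms for which $p_{a\sigma}(g_i)\ne0$ for some bad pair. No cancellation occurs in any of the forms, so each such term satisfies $t_i|p_{a\sigma}(g_i)|\le3h_a(x,y)$. Hence $\|v\|_1\lesssim\max_ah_a(x,y)$.

Put $y'=y+v$. The value of each form at $y'$ lies between its values at $y$ and at $x$, so $y'\in\mathcal K$. On bad pairs $p_{a\sigma}(y')=p_{a\sigma}(x)$, and on the others $p_{a\sigma}(y')\ge p_{a\sigma}(x)/2$. Finally, $t\mapsto(s-t)^2/(s+t)$ is convex with its minimum at $t=s$, so no $h_a$ increases. ∎

*Proof of Theorem 2.1.* The function $F$ is defined from polynomial relations by quantifiers over the reals, so it is semi-algebraic. Consider
$$g(u,s,N)=\log\big(1+F(e^{-u},e^{-s},e^N)\big),\qquad(u,s,N)\in\mathbb R^m\times\mathbb R^m\times\mathbb R.$$
By (3), $g$ is $2$-Lipschitz in the maximum norm, nonincreasing in $u$, and nondecreasing in $s$. By Theorem 3.1 below, $g=T+O(1)$ for a homogeneous piecewise linear function $T$ with the same monotonicity.

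Apply Theorem 3.2 below to $T$, with $N=\log n$, and put $\Lambda(n)=e^{B(\log n)}$. This function has the required form, with $\alpha=T(0,0,1)$. The first estimate of that theorem gives $1+K_n\asymp\Lambda(n)$. The second estimate, together with Lemma 2.2 for $\mathcal L=\{1,\log n,\dots,\log^{(m)}n\}$, gives $1+R_n\lesssim\Lambda(n)$.

We also have $1+F(\mathbf 1,\mathbf 1,n)\asymp n^\alpha$. Lemma 2.3 with $u=0$ gives $R_n^{\rm iid}\gtrsim F(\mathbf 1,\mathbf 1,n)$, and (3) gives $K_n\le(1+\log n)F(\mathbf 1,\mathbf 1,n)$. This proves part 1.

If the game is noisy, there is a constant $b\ge4$ with $p(x')\ge p(x)/b$ for all $x,x'\in\mathcal K$. Lemma 2.3 then applies to every obstruction, so $R_n^{\rm iid}\gtrsim K_n$.

Now let $\alpha\ge1/2$. By part 1, $\Lambda(n)/\sqrt n$ is bounded away from zero. It is a product of powers of $n$ and its iterated logarithms, so it either equals $1$ or tends to infinity. In the first case part 1 already gives the result.

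In the second case, take an obstruction of size $K\ge K_n/2$, so that $K^2/n\to\infty$. Applying (2) to pure actions gives $h_a(x_0,x_j)\lesssim(1+u_j)/K$. Replace each $x_j$ by the point $x_j'$ that Lemma 2.4 provides for the pair $(x_0,x_j)$. The right side of (2) does not increase. By (P3), the left side decreases by at most a constant times
$$\sum_je^{-u_j}\frac{1+u_j}K\le\frac mK.$$
For large $n$ this decrease is at most $K/(2n)$. The new points therefore form an obstruction of size $K/2$, to which Lemma 2.3 applies with $b=4$. This proves part 2. Part 3 is proved in Section 4. ∎

The next two examples show that no level of iteration can be left out of the theorem. They share a construction, which develops the idea in the $4/7$ game of [Lattimore 2022] that the learner needs to guess only one of several signs.

There is a finite set of nodes, one of which is the root. Each node $v$ carries a block of bits and two disjoint events $E_v^+,E_v^-$ that depend on this block. An outcome is an assignment of all the bits. There are two kinds of actions.

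* A *root action* observes one bit of the root and has penalty $1$.
* An *action of type $(v,D)$*, where $\emptyset\ne D\subseteq\{+,-\}$, observes at most one bit. Its penalty is the indicator of $\bigcup_{\epsilon\in D}E_v^\epsilon$.

All root actions are available, and so are all actions with $|D|=1$ that observe nothing. Each example lists the further available actions, and every bit can be observed by some action. The loss is the penalty plus the number of events $E_v^\epsilon$ that fail to occur, divided by a constant $C_0$ which brings it into $[0,1]$.

Here $p(x)=p(x')$ holds exactly when all bits have the same means under $x$ and $x'$. Let $g_v^\epsilon(x)$ be the least probability of $E_v^\epsilon$ compatible with these means. In both examples one distribution attains all these minima, and $\min(g_v^+,g_v^-)=0$. The loss of every action is nonincreasing in the probability of each event. It follows that $\Delta(\pi,x)$ is linear in $\pi$, with
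$$C_0\Delta(a,x)=1\ \text{ for root actions},\qquad C_0\Delta(a,x)=\sum_{\epsilon\in D}g_v^\epsilon(x)\ \text{ for type }(v,D).$$
So (2) needs checking only for pure actions. We call $C_0\sum_je^{-u_j}\Delta(a,x_j)$ the *cost* of $a$. When we build an obstruction, unused indices have $x_j=x_0$ and $u_j=0$.

**Example 1.** *For every $r\ge1$ there is a noisy game with $R_n\asymp\log^{(r)}n$.*

The nodes are $1,\dots,r$, with root $1$. Each block has three bits. The event $E_v^+$ says that all three are $1$, and $E_v^-$ says that all three are $0$. An action with $|D|=1$ at node $v<r$ may observe any one bit of node $v+1$. Every observed bit is flipped with probability $1/4$.

Let $\theta_v$ be the sum of the three means, minus $3/2$. Then $g_v^\pm=(\pm\theta_v-1/2)_+$. Both values are attained by a law under which the number of ones takes at most two consecutive values. Such a law exists because the polytopes $\{\mu\in[0,1]^3:i\le\mu_1+\mu_2+\mu_3\le i+1\}$, for integer $i$, have integral vertices.

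For the lower bound, let all bits equal $1$ under $x_0$. Let $x_j$ set block $j$ to zero and leave the other bits equal to $1$. Put $u_j=\frac12\log^{(r+1-j)}n$ and $K=\log^{(r)}n$. A root action costs at least $1$, while the right side of (2) is $O(1)$. An action at node $j$ costs at least $e^{-u_j}=(\log^{(r-j)}n)^{-1/2}$, while the right side is $O(K/\log^{(r-j)}n)$. We thus have an obstruction of size $\gtrsim K$, and $R_n\gtrsim K$.

For the upper bound, Theorem 2.1 allows us to consider only constant sequences. Visit the nodes in order. Observe each bit of node $v$ exactly $T_v=\lceil C\log^{(r+1-v)}n\rceil$ times, and estimate the sign of $\theta_v$. Then use actions at $v$ with $D$ consisting of the opposite sign, either to observe the next node or, if $v=r$, until the end. These actions have positive regret only if $|\theta_v|>1/2$ and the estimate is wrong. For large $C$, Hoeffding's inequality bounds this probability by $1/\log^{(r-v)}n$. The actions are played $O(\log^{(r-v)}n)$ times, so the total regret is $O(T_1+r)$. ∎

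**Example 2.** *For every $r\ge1$ there is a game with deterministic signals and*
$$R_n\asymp\Big(n^{2^{r+1}}\log^{(r)}n\Big)^{1/(2^{r+2}-1)}.\tag{9}$$

For $r=1,2$ these rates are $n^{4/7}(\log n)^{1/7}$ and $n^{8/15}(\log\log n)^{1/15}$.

The nodes are $\mathsf b_1,\dots,\mathsf b_r$ and $\mathsf a_2,\dots,\mathsf a_{r+1}$, with root $\mathsf b_1$. Each block has two bits, and $E_v^+,E_v^-$ are the patterns $10$ and $01$. Let $\theta_v$ be the first mean minus the second. Then $g_v^\pm=(\pm\theta_v)_+$, and the monotone coupling attains both values. The following observations are available whenever the nodes named exist.

* Actions with $|D|=1$ at $\mathsf b_i$ may observe either bit of $\mathsf b_{i+1}$.
* Actions with $|D|=1$ at $\mathsf a_i$ may observe either bit of $\mathsf a_{i+1}$.
* Actions with $D=\{+,-\}$ at $\mathsf b_i$ may observe either bit of $\mathsf a_{i+1}$.

For the lower bound, let $K$ be the right side of (9), and put $\varepsilon_i=(K\log^{(r)}n)^{2^{-i}}/K$. These numbers decrease in $i$, and
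$$K\varepsilon_1^2=\log^{(r)}n,\qquad K\varepsilon_{i+1}^2=\varepsilon_i,\qquad\varepsilon_{r+1}=K/n,\qquad\varepsilon_r\ge n^\kappa\varepsilon_{r+1},$$
where $\kappa=2^{-r-2}$. Under $x_0$, give each node with subscript $i$ the means $(\frac12+\varepsilon_i,\frac12)$. For each node $v$, obtain $x_v$ from $x_0$ by changing the first mean at $v$ to $\frac12-\varepsilon_i$. Put
$$u_{\mathsf a_i}=0,\qquad u_{\mathsf b_r}=\kappa\log n,\qquad u_{\mathsf b_i}=\log u_{\mathsf b_{i+1}}\quad(i<r).$$

Every action costs at least $\varepsilon_{r+1}=K/n$. We compare the remaining part of the right side of (2) with the cost.

* For a root action it is $O(K\varepsilon_1^2/u_{\mathsf b_1})=O(1)$, and the cost is at least $1$.
* For an action observing $\mathsf a_{i+1}$ it is $O(\varepsilon_i)$, and the cost is at least $\varepsilon_i$.
* For an action observing $\mathsf b_{i+1}$ it is $O(\varepsilon_i/u_{\mathsf b_{i+1}})$, and the cost is at least $e^{-u_{\mathsf b_i}}\varepsilon_i=\varepsilon_i/u_{\mathsf b_{i+1}}$.

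So we have an obstruction of size $\gtrsim K$. All means lie in $[1/4,3/4]$, and Lemma 2.3 gives $R_n\gtrsim K$.

For the upper bound, by part 1 of Theorem 2.1 it suffices to bound the size $K$ of an arbitrary obstruction. We may assume that $G=K^{2-2^{-r-1}}/n$ is at least $1$.

For a node $v$, choose $\epsilon$ with $\epsilon\theta_v(x_0)\le0$. The costs of the types $(v,\{\epsilon\})$ and $(v,\{+,-\})$ are
$$c_v=\sum_{j\ge1}e^{-u_j}(\epsilon\theta_v(x_j))_+,\qquad\bar c_v=\sum_{j\ge0}e^{-u_j}|\theta_v(x_j)|.$$
By (2), $c_v\gtrsim K/n$. Let $j(v)$ index the largest term of $c_v$, and put $u(v)=u_{j(v)}$. Since $0$ lies between $\theta_v(x_0)$ and $\theta_v(x_{j(v)})$, the absolute value of each is at most their distance.

Suppose that each bit of $v$ can be observed at cost at most $\gamma$. Then (2) gives $|\theta_v(x_j)-\theta_v(x_0)|\lesssim\sqrt{(1+u_j)\gamma/K}$ for all $j$. Hence
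$$c_v\lesssim e^{-u(v)/2}\sqrt{\gamma/K},\qquad\bar c_v\lesssim\sqrt{1+u(v)}\,\sqrt{\gamma/K}.\tag{10}$$

Put $\delta_i=K^{2^{-i}-1}$, so that $\delta_0=1$ and $\sqrt{\delta_i/K}=\delta_{i+1}$. Put also $t_i=u(\mathsf b_i)$ and $t_0=0$. Applying (10) along $\mathsf b_1,\dots,\mathsf b_r$ gives
$$c_{\mathsf b_i}\lesssim e^{-t_i/2}\delta_i,\qquad\bar c_{\mathsf b_i}\lesssim z_i\delta_i,\qquad\text{where }z_i=\sqrt{1+t_i}\;e^{-t_{i-1}/4}.$$
Applying it next along $\mathsf a_{i+1},\dots,\mathsf a_{r+1}$ gives $K/n\lesssim z_i^{2^{i-r-1}}\delta_{r+1}$. That is,
$$1\le G\lesssim z_i^{2^{i-r-1}}\qquad(1\le i\le r).$$
In particular $t_{i-1}\le2\log(1+t_i)+O(1)$. As $t_r\le\log n$, we get $t_1\lesssim\log^{(r)}n$. The case $i=1$ now gives $G\lesssim(\log^{(r)}n)^{2^{-r-1}}$, which is the upper bound in (9). ∎

## 3 Semi-algebraic functions and iterated logarithms

We now prove the two general results used above. Norms in this section are maximum norms.

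Call $T:\mathbb R^M\to\mathbb R$ **conical** if $\mathbb R^M$ is covered by finitely many closed rational polyhedral cones, on each of which $T$ is linear with rational coefficients. Such a function is Lipschitz and positively homogeneous. Near a point $z$, only the cones containing $z$ matter. Hence the directional derivative $T_z$ of $T$ at $z$ is conical, it inherits any monotonicity of $T$, and there is $\kappa>0$ such that
$$T(tz+v)=tT(z)+T_z(v)\qquad\text{whenever }\|v\|\le\kappa t.\tag{11}$$

The Tarski-Seidenberg Theorem states that a set defined from polynomial relations by Boolean operations and real quantifiers is *semi-algebraic*: it can be described by the signs of finitely many polynomials. The description is computable when the coefficients are real algebraic numbers [Basu, Pollack, Roy 2006].

Our first result is an elementary form, with bounded error, of the polyhedral description of logarithmic limit sets [Alessandrini 2013].

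**Theorem 3.1.** *Let $G:(0,\infty)^M\to(0,\infty)$ be semi-algebraic, and suppose that $g(z)=\log G(e^z)$ is Lipschitz. Then $g-T$ is bounded for some conical $T$. If $g$ is monotone in a coordinate, so is $T$, in the same direction.*

*Proof.* Membership in $E=\{(z,t):t\le g(z)\}$ is determined by the signs of finitely many polynomials at $(e^z,e^t)$. For each two distinct exponent vectors $\omega,\omega'$ occurring in one of them, take the rational hyperplane $\langle\omega-\omega',(z,t)\rangle=0$. These hyperplanes divide $\mathbb R^{M+1}$ into open chambers.

The *core* of a chamber consists of its points at distance at least $C$ from all the hyperplanes. If $C$ is large, then on each core every polynomial has one monomial that outweighs all the others together. So each core is either contained in $E$ or disjoint from $E$. Let $E_\infty$ be the union of the closures of the chambers of the first kind.

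Adding a fixed point of a core to any point of the corresponding closed chamber gives a point of that core. Hence every point of $E_\infty$ is within bounded distance of $E$, and every other point is within bounded distance of the complement of $E$. Since $g$ is Lipschitz, there is $C'$ such that
$$t<g(z)-C'\ \Longrightarrow\ (z,t)\in E_\infty\ \Longrightarrow\ t\le g(z)+C'.$$
Thus $T(z)=\max\{t:(z,t)\in E_\infty\}$ is well defined, and $|T-g|\le C'$.

As $E_\infty$ is a cone, $T$ is positively homogeneous, and so $T(z)=\lim_{\lambda\to\infty}g(\lambda z)/\lambda$. This gives continuity and monotonicity. The graph of $T$ is closed and is defined by rational homogeneous linear relations and quantifiers. By linear elimination it is a finite union of rational polyhedral cones, so $T$ is conical. ∎

For large $N$, write $N_i=\log^{(i)}N$. Define
$$\mathcal L_m(N)=\{1,N_0,\dots,N_{m-1}\},\qquad\psi_{m,N}(u)=\min_{\lambda\in\mathcal L_m(N)}\log\frac{(\lambda+u)^2}{\lambda}\qquad(u\ge0).$$

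**Theorem 3.2.** *Let $T(u,s,N)$ be conical on $\mathbb R^m\times\mathbb R^m\times\mathbb R$, nonincreasing in each $u_j$ and nondecreasing in each $s_j$. There are rational numbers $b_0,\dots,b_m$, with $b_0=T(0,0,1)$, such that $B(N)=\sum_{i=0}^mb_iN_i$ satisfies*
$$\max_{u\in[0,N]^m}T(u,\log(1+u),N)=B(N)+O(1),$$
$$\max_{u\in[0,N]^m}T(u,\psi_{m,N}(u),N)=B(N)+O(1)$$
*as $N\to\infty$, with constants depending only on $T$.*

*Proof.* Since $\log(1+u)\le\psi_{m,N}(u)$, it suffices to bound the first maximum from below and the second from above. We use induction on $m$. The case $m=0$ is homogeneity.

Let $m\ge1$. By (11) at $(0,0,1)$, there are a conical function $T'$ and $\kappa\in(0,1]$ such that
$$T(u,s,N)=b_0N+T'(u,s)\qquad\text{if }\|(u,s)\|\le\kappa N.\tag{12}$$
For nonempty $J\subseteq\{1,\dots,m\}$, monotonicity gives $T'(\mathbf 1_J,0)\le0$. Call $J$ *free* if equality holds.

For each free $J$, apply (11) to $T'$ at $(\mathbf 1_J,0)$, decreasing $\kappa$ if necessary. We obtain a conical function $D_J$ such that, for $v$ supported outside $J$,
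$$T'(t\mathbf 1_J+v,s)=D_J(v,s)\qquad\text{if }\|(v,s)\|\le\kappa t.\tag{13}$$
Let $T^J(v,s_{J^c},N')$ be $D_J(v,s)$ with $s_j=N'$ for all $j\in J$. This function satisfies the hypotheses of the theorem with $m-|J|$ in place of $m$. Let $B_J$ be given by induction, and set
$$B(N)=b_0N+\max\big(\{0\}\cup\{B_J(N_1):J\text{ free}\}\big).\tag{14}$$
For large $N$, linear combinations of $N_1,\dots,N_m$ are ordered lexicographically by their coefficients. So $B$ has the required form.

We first prove the lower bound. The choice $u=0$ gives $b_0N$. For free $J$, take $v\in[0,N_1]^{J^c}$ with $T^J(v,\log(1+v),N_1)\ge B_J(N_1)-O(1)$. Put $u=\kappa N\mathbf 1_J+v$ and $s=\log(1+u)$. Then $\|(v,s)\|=O(N_1)$, and $s_j=N_1+O(1)$ for $j\in J$. By (12) and (13),
$$T(u,s,N)=b_0N+D_J(v,s)\ge b_0N+B_J(N_1)-O(1).$$

For the upper bound, fix $u\in[0,N]^m$, and put $s=\psi_{m,N}(u)$ and $\rho=\log(1+\|u\|)$. Taking $\lambda=1$ and $\lambda=N$ in the definition of $\psi_{m,N}$ gives
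$$0\le s_j\le2\rho,\qquad s_j\le N_1+\log4.\tag{15}$$
Let $A\ge2/\kappa$ be a constant to be chosen, and let $J=\{j:u_j>A\rho\}$.

If $J$ is empty, then $\|u\|\le A\log(1+\|u\|)$. So $u$ and $s$ are bounded, and $T(u,s,N)\le b_0N+O(1)$.

If $J$ is not empty, put $v_j=u_j/(2A)$ for $j\notin J$. Then $\|v\|\le\rho/2\le N_1$ and $u\ge A\rho\mathbf 1_J+v$. For large $N$, monotonicity and (12) give
$$T(u,s,N)\le b_0N+T'(A\rho\mathbf 1_J+v,s).\tag{16}$$

Suppose $J$ is not free. By (15), the last term of (16) is at most $A\rho\,T'(\mathbf 1_J,0)+2\rho\,{\rm Lip}(T')$. We choose $A$ so large that this is nonpositive for every nonempty set that is not free.

Suppose $J$ is free. By (13), the last term of (16) equals $D_J(v,s)$. Since $\mathcal L_{m-|J|}(N_1)\subseteq\mathcal L_m(N)$, we have, for $j\notin J$,
$$s_j=\psi_{m,N}(2Av_j)\le\psi_{m-|J|,N_1}(v_j)+2\log(2A).$$
For $j\in J$ we use the second bound in (15). By monotonicity, the Lipschitz property and induction,
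$$D_J(v,s)\le T^J\big(v,\psi_{m-|J|,N_1}(v),N_1\big)+O(1)\le B_J(N_1)+O(1).$$
In every case $T(u,s,N)\le B(N)+O(1)$. ∎

## 4 Computation of the exponents

Each step above is effective when the entries of the game are real algebraic numbers. This proves part 3 of Theorem 2.1, by the following procedure.

1. Write the relation $0<K\le1+F(q,w,\nu)$ as a first-order formula, and eliminate the quantifiers.
2. List the chambers used in the proof of Theorem 3.1. On each core, the sign of each polynomial is the sign of the coefficient of its largest monomial. This identifies $E_\infty$, and linear elimination gives $T$.
3. Carry out the recursion (14). It needs only directional derivatives of explicit conical functions and lexicographic comparisons of rational vectors. Its depth is at most $m$.

The procedure does not involve a horizon, since $\nu$ enters as a single real variable. We make no claim of efficiency. Our value of $m$ is exponential in the size of the game, although any $m$ for which (P2) holds can be used in Theorem 2.1. General quantifier elimination is, in addition, doubly exponential in the number of variables [Basu, Pollack, Roy 2006]. For a particular game it can be much easier to estimate $K_n$ directly, as in Example 2.

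## 5 Discussion and conclusions

The restriction in part 2 of Theorem 2.1 does not matter when the regret is compared with a rate of at least $\sqrt n$.

**Corollary 5.1.** *There is an algorithm which decides whether $R_n=O(\Lambda'(n))$, given any finite game with real algebraic entries and any finite product $\Lambda'(n)\gtrsim\sqrt n$ of rational powers of $n,\log n,\log\log n,\dots$. The answer is the same for $R_n^{\rm iid}$. In particular, it is decidable whether a finite game has regret $O(\sqrt n)$.*

*Proof.* Compute the exponents of Theorem 2.1. If $\alpha<1/2$, the answer is yes, by part 1. Otherwise both regrets have order $\Lambda$, by part 2, and we compare the exponents of $\Lambda$ and $\Lambda'$ lexicographically. ∎

One case is not settled here. For a game that is not noisy and has $\alpha<1/2$, we prove only $n^\alpha\lesssim1+R_n\lesssim\Lambda(n)\lesssim n^\alpha\log n$. The displacement in Lemma 2.4 costs $O(1/K)$ per round, and when $K=o(\sqrt n)$ this bound exceeds the margin $K/n$ available in (2).

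For all other finite games, the minimax Rustichini regret is now known up to constant factors. Its order is a computable product of rational powers of $n$ and its iterated logarithms, and i.i.d. outcomes already attain it. Each game needs only finitely many of these logarithms, but no fixed number of them suffices for all games.
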